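# A Second-Moment Proof of the Sample-Complexity Theorem for Model Inference from a Single Noisy Trajectory

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the sample-complexity theorem of Mao, Hovakimyan, Voulgaris and Sha for least squares on differenced noisy observations. The proof covers both statements of the theorem, under the normalization of constants used in its original proof, and needs only second moments and counting. It also shows that the theorem holds vacuously: its first condition cannot be met by any system or any choice of data. Without the normalization, the theorem is false. We therefore add directly proved error bounds whose conditions can be met, including one that identifies the bias of the estimator.**

***Index Terms*—Convex concentration, differenced data, least squares, sample complexity.**

## I. Introduction

A controller built on an identified model needs to know how much data makes that model reliable. Mao, Hovakimyan, Voulgaris and Sha [1] studied this question for an affine system observed in noise, applying least squares to differences of observations. Their main result [1, Theorem 2] gives two conditions for prescribed accuracy and confidence. The related work falls into two groups, according to whether the regression noise is a martingale difference.

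*Inference with martingale noise* was analyzed by Simchowitz et al. [2] and by Jedra and Proutiere [3]; see [4] for a streamlined account. The proof in [1] follows [3]. It combines Adamczak's Hanson–Wright inequality [5], two covering arguments and a self-normalized martingale bound [6]. The sequel [7] states a variant for social systems. We know of no other proof of the theorem.

*Inference with correlated noise* is generally biased. Zhang et al. [8] explain and remove the bias caused by noisy state observations. Ziemann et al. [9] analyze least squares on mixing data without assuming a correct model.

Our starting point is that the noise vector of [1] contains many copies of the same variables. Its covariance is therefore large, and counting the copies settles the theorem. The contributions are the following.

- We prove both statements of [1, Theorem 2] without the Hanson–Wright inequality, nets or martingales, by showing that its first condition always fails. The whole proof is the one-line Lemma 1 and Appendices B and C.
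- Independently, we prove error bounds under attainable conditions. They recover the conclusion that the original argument aims at, without using the inequalities of [5] or [6].

Section II fixes the model, Section III treats the theorem, and Section IV gives the attainable bounds. Section V concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $[\,\cdot\,;\,\cdot\,]$ for vertical stacking. Symmetric matrices are compared in the semidefinite order. A positive number divided by zero is $+\infty$.

### B. Problem Formulation

The state and its observation lie in $\mathbb R^n$ and satisfy, for $j\ge1$,
$$\mathbf x(j+1)=A\mathbf x(j)+\mathbf a+\mathbf f(j),\qquad \mathbf r(j)=\mathbf x(j)+\mathbf w(j).\tag{1}$$
Thus $\mathbf r(j+1)=A\mathbf r(j)+\mathbf h(j+1)$, where
$$\mathbf h(j+1)\triangleq\mathbf a+\mathbf f(j)+\mathbf w(j+1)-A\mathbf w(j).$$
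Put $\mathbf r_m^q\triangleq\mathbf r(m)-\mathbf r(q)$ and $\mathbf h_m^q\triangleq\mathbf h(m)-\mathbf h(q)$.

Fix any set of $N\ge1$ pairs $e=(m,q)$ with $1\le k\le m<q\le p$. Let $X,H\in\mathbb R^{n\times N}$ have columns $\mathbf r_m^q$ and $\mathbf h_{m+1}^{q+1}$, respectively. Set $P\triangleq XX^\top$ and $R\triangleq HX^\top$. The estimator of [1] is
$$A_{\rm if}=\Big(\sum_e\mathbf r_{m+1}^{q+1}(\mathbf r_m^q)^\top\Big)P^{-1},\qquad 
\mathbf a_{\rm if}=\frac1{p-k}\sum_{j=k}^{p-1}\big(\mathbf r(j+1)-A_{\rm if}\mathbf r(j)\big).\tag{2}$$
Every event bounding its error includes the requirement that $P$ be invertible.

Let $\bar{\mathbf r}$ and $\bar{\mathbf v}$ be the averages of $\mathbf r(j)$ and $\mathbf h(j+1)-\mathbf a$ over $k\le j<p$. Substitution in (2) gives
$$A_{\rm if}-A=RP^{-1},\qquad \mathbf a_{\rm if}-\mathbf a=(A-A_{\rm if})\bar{\mathbf r}+\bar{\mathbf v}.\tag{3}$$

## III. Sample Complexity

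### A. Assumptions

For $e=(m,q)$, define
$$\eta_e\triangleq[\mathbf x(1);\ \mathbf w(m)-\mathbf w(q);\ \mathbf z_0;\ \dots;\ \mathbf z_{q-2}],\tag{4}$$
where
$$\mathbf z_i\triangleq\begin{cases}\mathbf f(m-1-i)-\mathbf f(q-1-i),&i\le m-2,\\ \mathbf f(q-1-i)+\mathbf a,&i\ge m-1.\end{cases}$$
Let $\eta$ stack all the $\eta_e$. Up to the order of its coordinates, this is the vector [1, (19)].

*Definition 1 (Convex Concentration [5]):* A random vector $\xi$ is convexly concentrated with constant $\kappa>0$ if, for each convex 1-Lipschitz $\varphi$, the variable $\varphi(\xi)$ is integrable and
$$\mathbf P(|\varphi(\xi)-\mathbf E\varphi(\xi)|\ge t)\le2e^{-t^2/\kappa^2}\quad\text{for all }t>0.$$

*Assumption 1 ([1]):*

1. The vectors $\mathbf x(1)$, $\mathbf a$, $\mathbf f(j)$, $\mathbf w(j)$ have covariances $\sigma_{\rm i}^2\mathbf I$, $\sigma_{\rm a}^2\mathbf I$, $\sigma_{\rm p}^2\mathbf I$, $\sigma_{\rm o}^2\mathbf I$. They are centered, except that $\mathbf E\mathbf w(j)=\mu\mathbf 1$. Each noise sequence is i.i.d. As in the covariance computations of [1], the four sources are mutually uncorrelated.
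2. The vector $\eta$ is convexly concentrated with constant $\kappa$.
3. For a filtration $(\mathcal F_j)$, each coordinate of each $\mathbf h_j^q$ is $\mathcal F_j$-measurable and conditionally $\gamma$-sub-Gaussian given $\mathcal F_{j-1}$.

The theorem also involves the universal constant $\mathfrak c$ of [5, Theorem 2.3]. We use
$$\gamma^2=2\mathfrak c\kappa^2,\qquad \mathfrak c\ge1.\tag{5}$$
The equality is the normalization imposed in [1, Appendix G]; Remark 1 shows that it cannot be omitted. The inequality loses nothing. Indeed, a standard normal $g$ has $\kappa^2=2$, so an admissible $\mathfrak c$ must satisfy $\mathbf P(|g^2-1|\ge t)\le2e^{-t/(2\mathfrak c)}$ for all $t\ge1$. This forces $\mathfrak c\ge1$.

### B. Obtained Notations

Iterating (1) gives $\mathbf r_m^q=\Pi_e\eta_e$, with
$$\Pi_e\triangleq[A^{m-1}-A^{q-1},\ \mathbf I,\ A^0,\dots,A^{m-2},\ -A^{m-1},\dots,-A^{q-2}].\tag{6}$$
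As in [1], $\Gamma\triangleq\mathbf EP$ is taken to be invertible, and $M\triangleq\Gamma^{-1/2}$. Define
$$L\triangleq\max_e\|M\Pi_e\|,\qquad \nu\triangleq\|\mathbf E\eta\eta^\top\|,\qquad \mathfrak n\triangleq\sum_e(q+1).\tag{7}$$
These are $\|\Pi^\top\Upsilon\|$, $\|\mathcal C_{\rm v}\|$ and $\mathfrak n_{(k,p)}$ of [1]. There, $\Pi$ is $\operatorname{diag}\{\Pi_e\}$ with its columns reordered. The matrix $\Upsilon=\operatorname{diag}\{M,\dots,M\}$ must have $N$ blocks for the product to be defined.

Finally, let $\underline{\mathcal C}\triangleq\operatorname{Cov}\bar{\mathbf r}$, $\overline{\mathcal C}\triangleq\operatorname{Cov}\bar{\mathbf v}$, $\overline{\mathfrak h}\triangleq\operatorname{tr}\underline{\mathcal C}$ and $\underline{\mathfrak h}\triangleq\operatorname{tr}\overline{\mathcal C}$.

### C. Derived Sample Complexity

The argument rests on one inequality.

*Proposition 1:* Assumption 1-1) implies
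$$3\,\mathfrak nL^4\nu^2\ge1.\tag{8}$$

*Proof:* See Appendix B. ∎

*Theorem 1 ([1, Theorem 2]):* Let Assumption 1 and (5) hold. Let $\varepsilon\in[0,\frac12)$, $\delta,\rho_1,\rho_2,\rho_3\in(0,1)$ and $\phi>0$, and put
$$\widehat\phi\triangleq\Big(\sqrt{\rho_1+\overline{\mathfrak h}}+\sqrt n\,\mu\Big)\phi+\sqrt{\rho_2+\underline{\mathfrak h}}+\|\mu\mathbf 1-A\mu\mathbf 1\|.$$
Suppose that
$$\min\Big\{\frac{(1-2\varepsilon)^2\rho_3^2}{\mathfrak nL^4\nu},\ \frac{(1-2\varepsilon)\rho_3}{L^2}\Big\}\ge\frac{\gamma^2}2\ln\frac{4(2/\varepsilon+1)^n}{\delta},\tag{9}$$
$$\lambda_{\min}(\Gamma)\ge\frac{32\mathfrak c\kappa^2}{\phi^2(1-\rho_3)}\ln\Big(\Big(\frac{1-\rho_3}2\Big)^{n/2}\frac{2\cdot5^n}\delta\Big).\tag{10}$$
Then:

1. $\mathbf P(\|A_{\rm if}-A\|\le\phi)\ge1-\delta$.
2. $\mathbf P(\|\mathbf a_{\rm if}-\mathbf a\|\le\widehat\phi)\ge4(1-\delta)e^{-b/(\mathfrak c\kappa^2)}$, where
$$b\triangleq\min\Big\{\frac{\rho_2^2}{n\|\overline{\mathcal C}\|},\rho_2\Big\}+\min\Big\{\frac{\rho_1^2}{n\|\underline{\mathcal C}\|},\rho_1\Big\}.$$

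*Proof:* See Appendix C, which shows that (9) never holds. ∎

The proof uses neither Assumption 1-3) nor (10), so it survives any amendment of them. Some closed forms printed in [1] differ from the expectations defining $\Gamma$ and $\mathcal C_{\rm v}$. Remark 4 covers those as well.

*Remark 1 (Role of the Normalization):* If $\gamma$ is not tied to $\kappa$, both statements are false. Take $n=1$, $A=\mathbf a=0$, no noise, $\mathbf x(1)$ uniform on $\{-1,0,1\}$, the single pair $(1,2)$, and $\delta=\varepsilon=\frac14$. Assumption 1 holds with $\kappa=3$ and every $\gamma>0$. Small $\gamma$ gives (9), and large $\phi$ gives (10). Yet $P=0$ with probability $\frac13>\delta$, and the bound in Statement 2) tends to $3$ as $\rho_1,\rho_2\to0$. The numerical constants in [1, Section VI-C] do not satisfy (5), so that simulation does not conflict with our proof.

*Remark 2 (Assumption 1-3) Excludes Noise):* The vector $\mathbf h_3^4=\mathbf h_2^4-\mathbf h_2^3$ is $\mathcal F_2$-measurable. It also has conditional mean zero given $\mathcal F_2$, so it vanishes. Its covariance is at least $(2\sigma_{\rm p}^2+\sigma_{\rm o}^2)\mathbf I$. Hence $\sigma_{\rm p}=\sigma_{\rm o}=0$ and $H=0$.

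## IV. Sample-Complexity Bounds

### A. Bounds Under Attainable Conditions

This section is not needed for Theorem 1. We keep only Assumption 1-1) and drop (5). We replace $\eta$ by any vector $\xi$ that is convexly concentrated with constant $\kappa$, for instance one listing each noise variable once. If $Z$ is an affine function of $\xi$, let $\Lambda(Z)$ be its Lipschitz constant for the norms $\|\cdot\|$.

*Theorem 2:* Let $X$ be affine in $\xi$, and let $\delta\in(0,1)$ and $\phi>0$.

1. Suppose that, for a filtration $(\mathcal G_j)$, column $X_j$ is $\mathcal G_{j-1}$-measurable, column $H_j$ is $\mathcal G_j$-measurable, and $\mathbf E[e^{\mathbf u^\top H_j}\mid\mathcal G_{j-1}]\le e^{\gamma^2\|\mathbf u\|^2/2}$ for all $\mathbf u$. If
$$400\kappa^2\Lambda(MX)^2\ln\frac{4\cdot9^n}\delta\le1,\qquad \lambda_{\min}(\Gamma)\ge\frac{16\gamma^2}{\phi^2}\ln\frac{2\cdot5^n}\delta,\tag{11}$$
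then $\mathbf P(\|A_{\rm if}-A\|\le\phi)\ge1-\delta$.

2. Suppose instead that $H$ is affine in $\xi$. Choose $s>0$ with $s^2\ge\|\mathbf EHH^\top\|$, and put $B\triangleq(\mathbf ER)\Gamma^{-1}$ and $Z\triangleq[MX;\,(H-BX)/s]$. If $\tau\triangleq\kappa\Lambda(Z)\sqrt{\ln(2\cdot81^n/\delta)}\le\frac1{10}$, then
$$\mathbf P\Big(\|A_{\rm if}-A-B\|\le\frac{10s\tau}{\sqrt{\lambda_{\min}(\Gamma)}}\Big)\ge1-\delta.$$

3. Suppose $\bar{\mathbf r}$ and $\bar{\mathbf v}$ are affine in $\xi$. For $\rho_1,\rho_2>0$, define $\widehat\phi$ with $|\mu|$ in place of $\mu$. Put $t_1\triangleq(\rho_1+\overline{\mathfrak h})^{1/2}-\overline{\mathfrak h}^{1/2}$ and $t_2\triangleq(\rho_2+\underline{\mathfrak h})^{1/2}-\underline{\mathfrak h}^{1/2}$. Then
$$\mathbf P(\|\mathbf a_{\rm if}-\mathbf a\|\le\widehat\phi)\ge\mathbf P(\|A_{\rm if}-A\|\le\phi)-2e^{-t_1^2/(\kappa\Lambda(\bar{\mathbf r}))^2}-2e^{-t_2^2/(\kappa\Lambda(\bar{\mathbf v}))^2}.$$

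*Proof:* See Appendix D. ∎

*Remark 3 (Comparison of Conditions):* The martingale property in Statement 1) is the one that [1, Appendix G] relies on. For $\xi=\eta$ we have $\Lambda(MX)\le L$. Under (5) with $\mathfrak c\ge600$, the second entry of the minimum in (9) alone implies the first condition in (11), because $9\le5^{3/2}$. The second condition follows from (10) once the fraction $(1-\rho_3)/2$ is inverted, as it is in the sequel [7, (37)].

### B. Examples

Take $n=1$, $A=\mathbf a=0$ and independent Gaussian noises with $\sigma^2\triangleq\sigma_{\rm p}^2+\sigma_{\rm o}^2>0$. For $j\ge2$ we have $\mathbf r(j)=\mathbf h(j)=\mu+\sigma\xi_j$, with $\xi$ standard normal. Gaussian concentration gives $\kappa^2=2$. In both cases below, $\Gamma=2N\sigma^2$.

- *Separated pairs* $(4j-2,4j)$, $1\le j\le N$. All entries of $X$ and $H$ are independent, $\gamma^2=2\sigma^2$ and $\Lambda(MX)^2=1/N$. Statement 1) applies once $N\ge\max\{800\ln(36/\delta),\,16\phi^{-2}\ln(10/\delta)\}$.
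- *Consecutive pairs* $(j,j+1)$, $2\le j\le N+1$. Here $\mathbf ER=-N\sigma^2$, so $B=-\frac12$. Take $s^2=2N\sigma^2$. Since $\Lambda(X),\Lambda(H)\le2\sigma$, we get $\Lambda(Z)^2\le13/(2N)$. For $N\ge1300\ln(162/\delta)$, Statement 2) gives, with probability at least $1-\delta$,
$$\big|A_{\rm if}+\tfrac12\big|\le10\sqrt{13\ln(162/\delta)/N}.$$

In the second case the estimator converges to $-\frac12$ although $A=0$. The bias $B$ therefore cannot be dropped.

## V. Conclusion

The theorem of [1] follows from a second-moment inequality, which also shows that its hypotheses are never met. Usable guarantees require a different concentration hypothesis and, for general data pairs, a bias term. A natural next question is how to choose the pairs so that this bias is small.

## Appendix A: Auxiliary Lemmas

Theorem 1 uses only Lemma 1, a standard computation that also appears in [5].

*Lemma 1:* If $\xi$ is convexly concentrated with constant $\kappa$, and $\varphi$ is convex and $\Lambda$-Lipschitz, then $\operatorname{Var}\varphi(\xi)\le2\kappa^2\Lambda^2$.

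*Proof:* The variance is at most $\int_0^\infty4te^{-t^2/(\kappa\Lambda)^2}\,dt=2\kappa^2\Lambda^2$. ∎

*Lemma 2 ([10, Chapter 4]):* The unit sphere of $\mathbb R^d$ has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points. For a $\frac14$-net $\mathcal N$ and symmetric $W$, we have $\|W\|\le2\max_{\mathbf u\in\mathcal N}|\mathbf u^\top W\mathbf u|$.

The next lemma squares a concentrated norm, a known substitute for the Hanson–Wright inequality; see, e.g., [11].

*Lemma 3:* Let $\xi$ be as in Lemma 1, and let $Z\in\mathbb R^{d\times N}$ be affine in $\xi$ with $\mathbf EZZ^\top\le\mathbf I$. Let $\beta\in(0,1)$, and suppose $\tau\triangleq\kappa\Lambda(Z)\sqrt{\ln(2\cdot9^d/\beta)}\le\frac14$. Then $\|ZZ^\top-\mathbf EZZ^\top\|\le5\tau$ with probability at least $1-\beta$.

*Proof:* For a unit vector $\mathbf u$, the function $Y=\|Z^\top\mathbf u\|$ is convex and $\Lambda(Z)$-Lipschitz in $\xi$. We have $\mathbf EY\le1$, and $\operatorname{Var}Y\le\tau^2$ by Lemma 1. Except with probability at most $\beta9^{-d}$, we have $|Y-\mathbf EY|\le\tau$, and then
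$$|Y^2-\mathbf E[Y^2]|\le\tau(2+\tau)+\tau^2\le\tfrac52\tau.$$
Take a union bound over a $\frac14$-net and apply Lemma 2. ∎

## Appendix B: Proof of Proposition 1

Let $C_e\triangleq\mathbf E\eta_e\eta_e^\top$ and $S\triangleq\sum_e\|C_e\|$. Taking norms in
$$\mathbf I=M\Gamma M=\sum_e(M\Pi_e)C_e(M\Pi_e)^\top$$
gives $1\le L^2S$. It remains to show that $S\le\sqrt{3\mathfrak n}\,\nu$.

Each $C_e$ is a principal submatrix of $\mathbf E\eta\eta^\top$, so $S\le N\nu$. Since $\mathfrak n\ge3N$, this settles $N\le9$. Assume now that $N\ge10$, so that $\mathfrak n\ge30$.

*One pair.* In (4), the first block, the second block and the group of $\mathbf z_i$ are mutually uncorrelated. The matrix of coefficients of the $\mathbf f(j)$ in the $\mathbf z_i$ has at most two nonzero entries, each $\pm1$, in every row and column. Its norm is thus at most $2$. The vector $\mathbf a$ occurs $q-m$ times. Therefore
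$$\|C_e\|\le\max\{\sigma_{\rm i}^2,\,2\sigma_{\rm o}^2,\,4\sigma_{\rm p}^2\}+(q-m)\sigma_{\rm a}^2.\tag{12}$$

*Counting copies.* Suppose a scalar source of variance $\sigma^2$ enters $\eta$ with coefficient vector $\mathbf b$. The sources are uncorrelated, so $\mathbf E\eta\eta^\top\ge\sigma^2\mathbf b\mathbf b^\top$. Thus $\nu$ is at least $\sigma^2$ times the number of copies of that source.

Every $\eta_e$ contains $\mathbf x(1)$ and $\mathbf f(1)$. Let $D$ be the largest number of pairs sharing a time index. Then
$$\nu\ge\max\Big\{N\sigma_{\rm i}^2,\ N\sigma_{\rm p}^2,\ \sum_e(q-m)\sigma_{\rm a}^2,\ D\sigma_{\rm o}^2\Big\}.\tag{13}$$
Summing (12) now gives
$$S\le\max\{4\nu,\ 2N\sigma_{\rm o}^2\}+\nu.\tag{14}$$

*Counting endpoints.* Order the pairs so that $q_1\le\dots\le q_N$. The first $j$ pairs have $2j$ endpoints, counted with multiplicity, all in $\{1,\dots,q_j\}$. Hence $2j\le Dq_j$, and summing over $j$ gives $N^2\le D\mathfrak n$. By (13),
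$$(2N\sigma_{\rm o}^2)^2\le4\mathfrak n\nu\sigma_{\rm o}^2.\tag{15}$$
Since $2\sigma_{\rm o}^2$ is a diagonal entry of $\mathbf E\eta\eta^\top$, the right side is at most $2\mathfrak n\nu^2$. For $\mathfrak n\ge30$, (14) therefore yields
$$S\le(\sqrt{2\mathfrak n}+1)\nu\le\sqrt{3\mathfrak n}\,\nu.\qquad∎$$

## Appendix C: Proof of Theorem 1

The vector $\eta$ is centered, so Lemma 1 applied to linear functions gives $\nu\le2\kappa^2$. By (8), the left side of (9) is at most
$$3(1-2\varepsilon)^2\nu\le6(1-2\varepsilon)^2\kappa^2.$$
The right side is infinite if $\varepsilon=0$. Otherwise it exceeds $\kappa^2\ln(8/\varepsilon)$, by (5).

For $0<\varepsilon\le\frac16$, the inequalities $\ln160>5$ and $\ln x\le x-1$ give
$$6(1-2\varepsilon)^2\le6-20\varepsilon<\ln160-\ln(20\varepsilon)=\ln(8/\varepsilon).$$
For $\frac16<\varepsilon<\frac12$, we have $6(1-2\varepsilon)^2<\frac83<\ln16<\ln(8/\varepsilon)$.

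Thus (9) never holds, and both statements follow. ∎

*Remark 4 (Printed Closed Forms):* Suppose $\Gamma$ and $\mathcal C_{\rm v}$ are instead taken from the explicit formulas of [1], and let $\nu'$ be the norm of that $\mathcal C_{\rm v}$. The theorem still holds for every $\mathfrak c\ge4$, which includes the value $9.5$ used in [1].

The printed $\Gamma$ equals $\sum_e\Pi_eC_e'\Pi_e^\top$, where $C_e'$ treats the copies of $\mathbf a$ as uncorrelated. These matrices still obey (12). So $1\le L^2S$ and (14) persist for $S=\sum_e\|C'_e\|$, with $\nu\le2\kappa^2$ keeping its meaning in (7). The printed $\mathcal C_{\rm v}$ has a diagonal entry $\sigma_{\rm o}^2$, so (15) is at most $8\mathfrak n\kappa^2\nu'$.

Condition (9), with $\nu'$ in place of $\nu$, would bound both $\kappa^2L^2$ and $\mathfrak n\kappa^2L^4\nu'$ by $\theta\triangleq1/(\mathfrak c\ln20)<0.084$. This gives the contradiction
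$$1\le\max\{8\theta,\sqrt{8\theta}\}+2\theta<1.$$

## Appendix D: Proof of Theorem 2

### A. Proof of Statement 1)

We whiten as in [3] and use a Chernoff bound with a fixed parameter as in [2]. By Lemma 3 with $Z=MX$ and $\beta=\delta/2$, the event $\Omega\triangleq\{\|MPM-\mathbf I\|\le\frac14\}$ has probability at least $1-\delta/2$.

For unit vectors $\mathbf u,\mathbf v$ and $\lambda>0$, successive conditioning gives
$$\mathbf E\exp\Big(\lambda\mathbf u^\top RM\mathbf v-\tfrac12\lambda^2\gamma^2\mathbf v^\top MPM\mathbf v\Big)\le1.$$
Let $\ell\triangleq\ln(2\cdot5^n/\delta)$ and $t\triangleq\gamma\sqrt{5\ell}$. Markov's inequality with $\lambda=4t/(5\gamma^2)$ yields
$$\mathbf P(\{\mathbf u^\top RM\mathbf v>t\}\cap\Omega)\le e^{-2\ell}\le\frac{\delta}{2\cdot25^n}.$$

Take a $\frac12$-net $\mathcal N$ with at most $5^n$ points. Every unit vector has inner product at least $\frac78$ with some point of $\mathcal N$. Using this twice,
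$$\|RM\|\le(\tfrac87)^2\max_{\mathbf u,\mathbf v\in\mathcal N}\mathbf u^\top RM\mathbf v.$$
Hence, with probability at least $1-\delta$, both $\Omega$ and $\|RM\|\le(\frac87)^2t$ hold. By (3), $A_{\rm if}-A=RM(MPM)^{-1}M$, so on this event
$$\|A_{\rm if}-A\|^2\le\Big(\frac87\Big)^4\Big(\frac43\Big)^2\frac{5\gamma^2\ell}{\lambda_{\min}(\Gamma)}\le\frac{16\gamma^2\ell}{\lambda_{\min}(\Gamma)}\le\phi^2.$$

### B. Proof of Statement 2)

Put $G\triangleq H-BX$. Then $\mathbf EGX^\top=0$ and $\mathbf EGG^\top=\mathbf EHH^\top-B\Gamma B^\top\le s^2\mathbf I$. Consequently,
$$\mathbf EZZ^\top=\operatorname{diag}\{\mathbf I,\ s^{-2}\mathbf EGG^\top\}\le\mathbf I.$$
Apply Lemma 3 with $d=2n$ and $\beta=\delta$, and read off two blocks. With probability at least $1-\delta$,
$$\|MPM-\mathbf I\|\le5\tau\le\tfrac12,\qquad\|GX^\top M\|\le5s\tau.$$
The identity $A_{\rm if}-A-B=GX^\top M(MPM)^{-1}M$ gives the claim.

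### C. Proof of Statement 3)

We have $\mathbf E\bar{\mathbf r}=\mu\mathbf 1$ and $\mathbf E\bar{\mathbf v}=\mu\mathbf 1-A\mu\mathbf 1$. The function $\|\bar{\mathbf r}-\mathbf E\bar{\mathbf r}\|$ is convex and $\Lambda(\bar{\mathbf r})$-Lipschitz in $\xi$, with mean at most $\overline{\mathfrak h}^{1/2}$. It therefore exceeds $(\rho_1+\overline{\mathfrak h})^{1/2}$ with probability at most $2e^{-t_1^2/(\kappa\Lambda(\bar{\mathbf r}))^2}$. The same argument applies to $\bar{\mathbf v}$. The second identity in (3), the triangle inequality and a union bound complete the proof. ∎
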